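# One Recurrent Neural Network of Fixed Size as an Optimal Mesh Refinement Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohn and Feischl emulated the estimate and mark steps of an adaptive finite element method by a recurrent ReLU network whose size grows like the fourth power of the logarithm of the number of elements and of the inverse accuracy. We show that optimal convergence requires no growth at all. For each dimension and polynomial degree, one fixed network, reading the elements in random order, almost surely achieves optimal rates for every coercive second order problem with piecewise polynomial data. It needs neither a marking parameter nor a round-off assumption. For networks that emulate the estimator and its stopping test on arbitrarily ordered input, we lower the exponent from four to one and prove that this is sharp.

## 1. Introduction

The convergence theory of adaptive finite element methods, developed in [3, 16, 6] and axiomatized in [5], concerns the loop

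$$\boxed{\text{Solve}}\longrightarrow\boxed{\text{Estimate}}\longrightarrow\boxed{\text{Mark}}\longrightarrow\boxed{\text{Refine}}$$

Dörfler marking with a small bulk parameter gives optimal rates, also for non-symmetric problems [8]. For the Poisson problem, Diening and Storn [7] recently removed the smallness condition. Li [12] proved optimality of maximum marking, with a logarithmic loss if marked elements are bisected only once.

Neural networks have been proposed as replacements for the two middle steps. See [9, 10] for reinforcement learning, and [14] for a convolutional emulation whose size grows with the accuracy. The closest work to ours is that of Bohn and Feischl [4, Theorem 2.3 and Corollary 2.5]. They construct a deep recurrent neural network (RNN) that evaluates the residual estimator to accuracy $\varepsilon$ and performs Dörfler marking. For a mesh $\mathcal T$ with input data $\boldsymbol x$, it has a bounded number of independent weights and

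$$O\big((n_{\min}+\log\#\mathcal T+|\log\varepsilon|+|\log\|\boldsymbol x\|_\infty|)^4\big)\tag{1.1}$$

weights in total. They assume that distinct numbers in the computation have relative distance at least $2^{-n_{\min}}$. Each such network is proved optimal only down to a tolerance fixed in its construction.

Is there a single network that remains optimal for all tolerances and all problems? We give two answers.

The first main result (Section 2.3) says yes, within the network class of [4], if the elements are listed in random order. The network depends only on the dimension and the polynomial degree. To our knowledge, this is the first such result for a network of bounded total size.

The second main result (Section 2.4) concerns deterministic emulation, including the stopping test. Here the exponent in (1.1) can be reduced to one, and no further.

The fixed network inspects only a small sample of the elements and spends the remaining sequence positions on arithmetic. The principle that a fixed RNN gains accuracy by running longer appears in [4] and is developed in [11, 1]. We also use Yarotsky's squaring network [18], as well as machine simulation and base-four encoding in the manner of Siegelmann and Sontag [15]. The marking rule is a relative of the equidistribution strategy (see [13]) and of classical sampling with probability proportional to size. The main new work is to realize this rule by a continuous network that reads only from left to right, and to prove that it loses nothing in the rate.

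Section 2 states the results, Section 3 discusses their scope, and Section 4 contains the constructions and proofs.

## 2. Model Problem & Main Results

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and let $p\ge1$. Let $\mathcal T_0$ be a conforming triangulation that satisfies the matching condition of [17]. Consider

$$\mathcal Lu:=-\operatorname{div}(A\nabla u)+b\cdot\nabla u+cu=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{2.1}$$

As in [4], the data $A,b,c,f$ are polynomials of degree at most $p$ on each element of $\mathcal T_0$, and the bilinear form is coercive on $H^1_0(D)$. The matrix $A$ is symmetric and uniformly positive definite. We write $\|\cdot\|$ for the $H^1(D)$-norm.

### 2.1. Optimal mesh refinement

Let $\mathbb T$ be the set of conforming newest-vertex-bisection refinements of $\mathcal T_0$. For $\mathcal T\in\mathbb T$, let $U_{\mathcal T}$ be the Galerkin solution in the Lagrange space $\mathcal S^p(\mathcal T)\subset H^1_0(D)$. The residual indicators of $V\in\mathcal S^p(\mathcal T)$ are

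$$\rho_{\mathcal T}(T,V)^2:=|T|^{2/d}\|f-\mathcal LV\|_{L^2(T)}^2+|T|^{1/d}\|[\nu\cdot A\nabla V]\|^2_{L^2(\partial T\cap D)},$$

where $\nu$ is the unit normal and $[\cdot]$ the jump. For $\mathcal U\subseteq\mathcal T$, let $\rho_{\mathcal T}(\mathcal U,V)^2$ be the sum of these terms over $T\in\mathcal U$. We omit $V$ if $V=U_{\mathcal T}$, and abbreviate $\rho_T:=\rho_{\mathcal T}(T)$ and $\rho(\mathcal T):=\rho_{\mathcal T}(\mathcal T)$. The rate $s>0$ is achievable if

$$\|u\|_s:=\sup_{N\in\mathbb N_0}(N+1)^s\min\{\rho(\mathcal T):\mathcal T\in\mathbb T,\ \#\mathcal T-\#\mathcal T_0\le N\}<\infty .$$

We use the following known facts. Here $\mathcal T'$ refines $\mathcal T$, $\mathcal T''$ refines $\mathcal T'$, and $V,W\in\mathcal S^p(\mathcal T)$. All constants are independent of the meshes.

**(E1)** $|\rho_{\mathcal T}(\mathcal U,V)-\rho_{\mathcal T}(\mathcal U,W)|\le C_{\rm stab}\|V-W\|$.

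**(E2)** $\rho_{\mathcal T'}(\mathcal T',V)^2\le\rho_{\mathcal T}(\mathcal T,V)^2-c_{\rm red}\,\rho_{\mathcal T}(\mathcal T\setminus\mathcal T',V)^2$, with $c_{\rm red}=1-2^{-1/d}$.

**(E3)** $\|u-U_{\mathcal T}\|\lesssim\rho(\mathcal T)$, $\ \rho(\mathcal T')\le C_{\rm mon}\rho(\mathcal T)$, and $\|U_{\mathcal T'}-U_{\mathcal T}\|\le C_{\rm G}\|U_{\mathcal T''}-U_{\mathcal T}\|$.

**(E4)** There are $\theta_*\in(0,1)$ and constants $C_s$ with the following property. If $\|u\|_s<\infty$ and $\rho(\mathcal T)>0$, then some $\mathcal B\subseteq\mathcal T$ satisfies
$$\rho_{\mathcal T}(\mathcal B)^2\ge\theta_*\rho(\mathcal T)^2,\qquad \#\mathcal B\le C_s\big(\|u\|_s/\rho(\mathcal T)\big)^{1/s}.$$

**(E5)** There is $\delta>0$ such that all successive refinements $\mathcal T^0,\dots,\mathcal T^J$ satisfy
$$\sum_{j<J}\|U_{\mathcal T^{j+1}}-U_{\mathcal T^j}\|^2\le C_{\rm qo}J^{1-\delta}\rho(\mathcal T^0)^2.$$

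For (E1)–(E4), see [6, 5, 2], in particular [5, Proposition 4.12 and Lemma 4.14]. The last bound in (E3) is the stability of the Galerkin projection. Property (E5) combines reliability with [8, estimate (8)], whose proof applies to any nested spaces.

The level $\operatorname{lev}(T)$ is the number of bisections that lead from $\mathcal T_0$ to $T$. It satisfies $|T|\simeq\operatorname{diam}(T)^d\simeq2^{-\operatorname{lev}(T)}$. From [17, Sections 5–6] we need two further facts.

**(R1)** If each $\mathcal T_{k+1}$ is the coarsest conforming refinement of $\mathcal T_k$ in which the elements of $\mathcal M_k$ are bisected, then $\#\mathcal T_\ell-\#\mathcal T_0\le C_{\rm cl}\sum_{k<\ell}\#\mathcal M_k$, with $C_{\rm cl}\ge1$.

**(R2)** Every element $T'$ created by bisecting $T$ and restoring conformity satisfies $\operatorname{lev}(T')\le\operatorname{lev}(T)+1$ and $\operatorname{dist}(T,T')\lesssim2^{-\operatorname{lev}(T')/d}$.

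### 2.2. Definition of Deep Recurrent Neural Networks

We use the network class of [4], in real arithmetic. A *DNN* is a finite composition of affine maps and the entrywise activation $\phi(t)=\max\{t,0\}$. Sums, minima, maxima and absolute values are DNNs.

A *basic RNN* maps $(x_1,\dots,x_N)$ to $(y_1,\dots,y_N)$ by $y_i=B(x_i,y_{i-1})$, where $y_0=0$ and $B$ is a DNN. A *deep RNN* is a finite stack of basic RNNs. Each of them reads the output sequence of its predecessor. At position $1$ it also receives the last entry of that sequence, through an input that is zero at all other positions. We call this the *hand-over*.

The *size* of a deep RNN is the total number of entries in all its weight matrices and biases. A deep RNN of size $W$ processes $N$ entries in $O(WN)$ operations.

The input vector $x_T$ of an element $T$ lists:

- the vertices of $T$;
- the monomial coefficients of $U_{\mathcal T},A,b,c,f$ on $T$;
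- the monomial coefficients of $U_{\mathcal T}$ and $A$ on the $d+1$ face neighbors, with those of $T$ repeated at boundary faces.

For $\mathcal L=-\Delta$, the case worked out in [4], the entries for $A,b,c$ are constants, so no data beyond those of [4] are used. For a list $T_1,\dots,T_N$ of the elements, the input is $\boldsymbol x=(x_{T_1},\dots,x_{T_N})$. The marked set is $\mathcal M=\{T_i:y_i>0\}$.

### 2.3. Main Result 1

**Algorithm 2.1.** **Input:** the initial mesh $\mathcal T_0$. For $\ell=0,1,2,\dots$:

1. Compute $U_\ell:=U_{\mathcal T_\ell}$.
2. List the elements of $\mathcal T_\ell$ in a fresh, uniformly random order. Apply the network ADAPTIVE once to obtain $\mathcal M_\ell$.
3. Bisect the elements of $\mathcal M_\ell$ and restore conformity to obtain $\mathcal T_{\ell+1}$.

We write $N_\ell:=\#\mathcal T_\ell$ and $\rho_\ell:=\rho(\mathcal T_\ell)$.

**Theorem 2.2.** *There is a deep RNN* ADAPTIVE, *whose architecture and weights depend only on $d$ and $p$, with the following property. For every problem (2.1) and every $s>0$ with $\|u\|_s<\infty$, Algorithm 2.1 satisfies $N_\ell\to\infty$ and*

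$$\limsup_{\ell\to\infty}N_\ell^s\,\rho_\ell\le C_{\rm opt}\|u\|_s\qquad\text{almost surely.}\tag{2.2}$$

*The constant $C_{\rm opt}$ is deterministic and depends only on $s$, $p$, $\mathcal T_0$ and $\mathcal L$. In particular, if $\mathcal T_\varepsilon$ is the first mesh with $\rho(\mathcal T_\varepsilon)\le\varepsilon$, then*

$$\sup_{0<\varepsilon\le1}\varepsilon^{1/s}\,\#\mathcal T_\varepsilon<\infty\qquad\text{almost surely.}\tag{2.3}$$

*All network evaluations up to step $\ell$ together take $O(N_\ell\log N_\ell\,(\log\log N_\ell)^7)$ operations.*

The proof is given in Section 4.4.

### 2.4. Main Result 2

As in [4], the networks evaluate an algebraically convenient equivalent of the estimator. We denote it by $\eta_T$ and define it in (4.1). It satisfies

$$C_{\rm eq}^{-1}\rho_T^2\le\eta_T^2\le C_{\rm eq}\rho_T^2,\tag{2.4}$$

where $C_{\rm eq}$ depends only on $d$ and shape regularity. For numbers $a_T$, we write $a(\mathcal U):=\sum_{T\in\mathcal U}a_T$.

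**Theorem 2.3.** (a) *Fix $0<\theta<\theta'<1$. For each $n\in\mathbb N$ there is a deep RNN of size $O(n)$, built from a fixed finite list of blocks, with the following property. Let $\#\mathcal T\le2^n$ and $\|\boldsymbol x\|_\infty\le2^n$. List the elements in any order, and append a tolerance $\varepsilon_{\rm tol}^2$ to each input vector. Then there are $a_T\ge0$ with $|a_T-\eta_T^2|\le4^{-n}$ such that $\mathcal M=\emptyset$ if $a(\mathcal T)\le\varepsilon_{\rm tol}^2$. Otherwise,*

$$a(\mathcal M)\ge\theta\,a(\mathcal T),\qquad\#\mathcal M\le\frac4{\theta'-\theta}\min\{\#\mathcal B:a(\mathcal B)\ge\theta'a(\mathcal T)\}.\tag{2.5}$$

(b) *Let $\mathcal L=-\Delta$, let $\mathcal T_0$ have at least two elements, and let $0<\varepsilon<1/2$. Suppose that, for every piecewise polynomial $f$ of degree at most $p$, a deep RNN applied on $\mathcal T_0$ returns $\mathcal M=\emptyset$ if $\sum_T\eta_T^2\le1-\varepsilon$, and $\mathcal M\ne\emptyset$ if $\sum_T\eta_T^2\ge1+\varepsilon$. Then its size is at least $\frac14\log_2\frac1{2\varepsilon}-1$. The same holds with $\rho_T$ in place of $\eta_T$.*

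The choice $n=\lceil\log_2\max\{\#\mathcal T,\|\boldsymbol x\|_\infty,1/\varepsilon\}\rceil$ gives the accuracy $\varepsilon/\#\mathcal T$ of [4]. With $\varepsilon_{\rm tol}=1$, the network in (a) satisfies the hypothesis of (b) for $\varepsilon=2^{1-n}$ and large $n$. Its size therefore has the optimal order in $n$.

**Corollary 2.4.** *Let $\theta'\le\theta_*/(2C_{\rm eq}^2)$, $\|u\|_s<\infty$ and $0<\varepsilon_{\rm tol}\le1$. Let $n\ge C(1+|\log\varepsilon_{\rm tol}|)$, where $C$ is sufficiently large and independent of $\varepsilon_{\rm tol}$. Then the adaptive loop steered by the network of Theorem 2.3(a) stops at a mesh with $\rho(\mathcal T)\lesssim\varepsilon_{\rm tol}$ and $\#\mathcal T\lesssim\varepsilon_{\rm tol}^{-1/s}$.*

Both statements are proved in Section 4.5.

## 3. Discussion of the main results

### 3.1. Theoretical results

Theorem 2.2 replaces (1.1) by a constant and extends the range of tolerances in [4, Corollary 2.5] to all of $(0,1]$. No parameter has to be adapted to the domain, the coefficients or the rate. The input sequence is not padded.

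In exchange, the order of the elements is random, and there are more adaptive steps than with Dörfler marking. Their cumulative number of elements still obeys the almost linear bound (4.8). The network also has no stopping test. By Theorem 2.3(b), no fixed network can provide one of arbitrary accuracy. We do not know whether the random order can be avoided.

Theorem 2.3(a) gives quasi-minimal marking, whereas [4] obtains exactly minimal marking under the round-off assumption. Some relaxation is unavoidable for real inputs. Take $\mathcal L=-\Delta$, $p=1$, $\theta\le1/2$, and a square cut into two triangles, on which $f$ has the values $t_1,t_2$. On a large circle in the $(t_1,t_2)$-plane, minimal marking selects exactly one triangle, and each triangle is selected somewhere. The open sets $\{y_1>0\}$ and $\{y_2>0\}$ would then disconnect the circle.

### 3.2. Practical implementation

The results concern expressivity and make no claim about training. The bound (2.2) is asymptotic, and the constants have not been optimized.

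Exact arithmetic matters in particular in Proposition 4.4, where all marking decisions are stored in one real number. This is done only because the architecture of [4] cannot read from right to left. One backward sweep would make that encoding unnecessary.

## 4. Construction of the Neural Networks

### 4.1. Basic logic & algebra

We describe the networks through a simple machine model, similar in spirit to those of [15, 1].

A *program* has finitely many states, counters with values in $\mathbb N_0$, and real registers. Counters and registers start at zero. It also has a tape of $N$ cells, each holding a fixed number of reals. Initially, cell $i$ contains $x_i$ and zeros.

The program sweeps over the cells $1,\dots,N$ a fixed number of times and makes one step per cell. In each step it selects a new state, counter increments in $\{-1,0,1\}$, and one of finitely many DNNs. This DNN updates the registers and the current cell. The selection depends only on the number of the sweep, the state, and which counters vanish. In particular, the program never branches on real data.

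A program is *bounded* if, for some $C$ and all inputs, all register and cell entries stay below $C(N+\|\boldsymbol x\|_\infty)$ in modulus.

**Lemma 4.1.** *For every bounded program, there is one deep RNN that computes its final tape exactly, for all $N$ and all inputs.*

*Proof.* A first basic RNN copies the input and computes $M:=N+\|\boldsymbol x\|_\infty$ by a running sum and a running maximum. Each further basic RNN performs one sweep. At position $i$ it outputs the new cell and the configuration
$$(M,\ M\cdot\text{unit vector of the state},\ M\cdot\text{counters},\ \text{registers}).$$
The incoming configuration is the sum of the recurrent input, which vanishes for $i=1$, and the hand-over, which vanishes for $i>1$. The initial configuration is linear in $M$.

For a counter $k$, the number $\phi(M-Mk)$ equals $M$ if $k=0$, and $0$ otherwise. On truth values in $\{0,M\}$, negation is $\beta\mapsto M-\beta$ and conjunction is the minimum. Hence, for each of the finitely many cases $\alpha$ of the selection, a DNN computes a number $\beta_\alpha$ that equals $M$ if this case occurs and $0$ otherwise.

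The new state and counter entries are linear in the old ones and in the $\beta_\alpha$. Let $z$ collect the registers and the current cell, and let $B_\alpha$ be the DNN of case $\alpha$. By boundedness, the new value of $z$ is
$$\sum_\alpha\max\{-C\beta_\alpha,\min\{B_\alpha(z),C\beta_\alpha\}\},$$
which is a DNN. ∎

**Lemma 4.2.** *Let $\Pi$ be a fixed polynomial in $k$ variables. Given $\xi\in[-1,1]^k$ in registers and $\mu\ge1$ in a counter, a subroutine with uniformly bounded registers computes $\Pi(\xi)$ up to an error $C_\Pi4^{-\mu}$ in $O(\mu)$ steps.*

*Proof.* For $t\in[0,1]$, start from $u_0=s_0=t$ and $v_0=1$, and iterate
$$u_{j+1}=\tfrac12\min\{u_j,v_j-u_j\},\qquad v_{j+1}=v_j/4,\qquad s_{j+1}=s_j-u_{j+1}.$$
Then $4^ju_j$ is the $j$-th iterate of the tent map at $t$. By [18], $s_\mu$ is the piecewise linear interpolant of $t^2$ with step size $2^{-\mu}$. Thus $0\le s_\mu-t^2\le4^{-\mu-1}$.

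The identity $tt'=|(t+t')/2|^2-|(t-t')/2|^2$ now gives products on $[-1,1]^2$ with error at most $4^{-\mu}$. Clipping to $[-1,1]$ does not increase this error. A monomial of degree $g$ is therefore obtained with error at most $g4^{-\mu}$. ∎

### 4.2. Error estimation

Let $h_T$ be the diameter of $T$ in the maximum norm. It is a DNN of the vertices. For a face $F$ of $T$, let $\nu_F$ be the generalized cross product of the $d-1$ edge vectors at one vertex of $F$. This is a normal vector of length $(d-1)!\,|F|$. Pulling the mean values back to reference simplices shows that

$$P(x_T,h_T):=\frac{h_T^{2d}}{|T|}\int_T(f-\mathcal LU_{\mathcal T})^2+\sum_{F\subset\partial T}\frac1{|F|}\int_F(\nu_F\cdot[A\nabla U_{\mathcal T}])^2$$

is a polynomial in $(x_T,h_T)$ that depends only on $d$ and $p$. Boundary faces contribute zero by our input convention. Shape regularity gives $h_T^{2-d}P(x_T,h_T)\simeq\rho_T^2$.

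To avoid division, let $\iota(h):=\max_{j\in\mathbb Z}(2^{j+1}-4^jh)$. Since $h(2^{j+1}-4^jh)=1-(1-2^jh)^2$, the maximum is attained at the floor or the ceiling of $-\log_2h$, and $3/(4h)\le\iota(h)\le1/h$. Hence (2.4) holds for

$$\eta_T^2:=\iota(h_T)^{d-2}P(x_T,h_T).\tag{4.1}$$

**Lemma 4.3.** *There are integers $c_0,g\ge1$, functions $a_n\ge0$, and a subroutine, all depending only on $d$ and $p$, with the following properties. Given $n\ge1$ in a counter, the subroutine reads $x$ from the current cell and returns $4^{-gn}a_n(x)$ within $c_0n$ steps. Its registers are $O(1+|x|_\infty)$. Moreover,*

$$|a_n(x_T)-\eta_T^2|\le4^{-n}\qquad\text{whenever }|x_T|_\infty\le2^n.$$

*Proof.* Let $n'=c'n$ with a large fixed integer $c'\ge2$. Let $\iota'$ be the maximum that defines $\iota$, restricted to $|j|\le n'$.

Assume $|x_T|_\infty\le2^n$, so that $h:=h_T\le2^{n'}$. If $h\ge2^{-n'}$, then $\iota'(h)=\iota(h)$. Otherwise we use $0\le\iota'(h)\le\iota(h)\le1/h$ and $0\le P\le h^{2d-2}2^{Cn}$, with $C=C(d,p)$. They show that replacing $\iota$ by $\iota'$ changes (4.1) by at most $h^d2^{Cn}$. This is at most $4^{-n}/2$ if $c'$ is large.

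The subroutine generates the pairs $4^{-n'}(2^{j+1},4^jh)$ for $j=-n',\dots,n'$ by repeated halving and doubling, and keeps the maximum of their differences. After $O(n)$ steps it has computed
$$\xi:=4^{-n'}(1,x,h,\iota'(h)).$$
It clips the entries of $\xi$ to $[-1,1]$, which has no effect if $x=x_T$ and $|x_T|_\infty\le2^n$.

Let $\Pi$ be the homogenization of the polynomial $(x,h,w)\mapsto w^{d-2}P(x,h)$, and let $g'$ be its degree. With $g:=g'c'$,
$$\Pi(\xi)=4^{-gn}\iota'(h)^{d-2}P(x,h).$$
Apply Lemma 4.2, with $\mu$ a fixed multiple of $n$ so large that the error is at most $4^{-gn-n}/2$. Finally, take the positive part. ∎

### 4.3. Marking from a sample

For a sequence of length $N$, let $L:=\lceil\log_2N\rceil$, and let $r$ be the smallest power of two with $r\ge\log_2L$. Define

$$R:=r^3,\qquad n:=Lr^4,\qquad K:=\text{largest power of two with }c_0nRK\le N,\qquad m:=RK.$$

Fix $N_*=N_*(d,p)$ such that $K$ exists and $K\ge36$ for all $N\ge N_*$. For $N<N_*$ we mark all elements.

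For $N\ge N_*$, split the first $mc_0n$ positions into $m$ blocks of length $c_0n$. Let $T^j$ be the first element of block $j$. We call $\{T^1,\dots,T^m\}$ the *sample*. Put $a_T:=a_n(x_T)$ and

$$S:=\sum_{j=1}^ma_{T^j},\qquad\tau:=\frac S{mK},\qquad t_j:=(j+8K)\tau .$$

**Marking rule.** Always mark $T^1,\dots,T^K$. If

$$|a_{T^j}-t_j|>\tau/4\qquad\text{for all }j=1,\dots,m,\tag{4.2}$$

also mark every $T^j$ with $a_{T^j}>t_j$.

The value $a_{T^j}$ becomes available only after the network has passed $T^j$. Condition (4.2) allows a continuous network to carry the decision back to that position.

**Proposition 4.4.** *There is a deep RNN* ADAPTIVE, *depending only on $d$ and $p$, that realizes this rule exactly for all $N$ and all inputs.*

*Proof.* We describe a bounded program and apply Lemma 4.1. The rule is invariant under a common positive scaling of the $a_T$, so we suppress the factor $4^{-gn}$.

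*Step 1 (parameters).* The first sweep counts $N$. Counters then compute $n$, $K$, $m$ and $\log_2(mK)$. Repeated halving of $N$, repeated doubling up to $N$, and integer division of $N$ each take $O(N)$ steps. All other operations involve numbers of polylogarithmic size. A fixed number of sweeps therefore suffices. The finite control handles the case $N<N_*$.

In later sweeps, the program recognizes block boundaries by moving the value $n$ back and forth between two counters, one unit every $c_0$ steps. Copies of $K$ and $m$ count the blocks.

*Step 2 (indicators).* In one sweep, run the subroutine of Lemma 4.3 on the first cell of each block. Store the result in the last cell of the block and add it to $S$. In a fixed number of further sweeps, obtain $\tau$ by $\log_2(mK)$ halvings and $t_0=8K\tau$ by repeated addition.

*Step 3 (encoding).* In the next sweep, update $t_j$ and $v_j:=4^{-j}\tau$ once per block, and accumulate
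$$H:=\sum_{j=1}^m\min\{\phi(a_{T^j}-t_j),v_j\},\qquad\Gamma:=\min_{j\le m}\big(|a_{T^j}-t_j|-\tau/4\big).$$
Condition (4.2) means $\Gamma>0$. In that case $\tau>0$, since otherwise all $a_{T^j}$ and $t_j$ vanish. As $v_j\le\tau/4$, we then have $H=\sum_j\beta_jv_j$, where $\beta_j=1$ if $a_{T^j}>t_j$ and $\beta_j=0$ otherwise.

*Step 4 (decoding).* In the last sweep, start from $H_1:=H$. At the first cell of block $j$, compute
$$z_j:=\min\{v_j,\phi(2H_j-v_j)\},\qquad H_{j+1}:=H_j-z_j.$$
Write the output $1$ if $j\le K$, and $\min\{z_j,\Gamma\}$ if $j>K$. All other outputs are $0$.

If $\Gamma\le0$, only $T^1,\dots,T^K$ are marked. Let $\Gamma>0$, and assume inductively that $H_j=\sum_{i\ge j}\beta_iv_i$. Then $H_j\ge v_j$ if $\beta_j=1$, and $H_j\le v_j/3$ if $\beta_j=0$. In both cases $z_j=\beta_jv_j$. This continues the induction and gives the required marks.

The registers of Steps 2–4, apart from those of the subroutine, are $O(S)$, and the scaled sum $S$ is $O(N)$. Hence the program is bounded. ∎

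**Lemma 4.5.** *Let $N\ge N_*$, let $a_T\ge0$ be arbitrary numbers, and list the elements in uniformly random order.*

(i) *We have $K\le\#\mathcal M\le m$, $\ \mathbb E\,\#\mathcal M\le2K$, and $\mathbb P(T\in\mathcal M)\le m/N$ for every $T$.*

(ii) *Let $a(\mathcal T)>0$, and let $w_T\in[0,1]$ satisfy $\sum_Tw_T\le n/4$. Then, with an absolute constant $c_1>0$,*

$$\mathbb E\exp\Big(-\sum_{T\in\mathcal M}w_T\Big)\le\exp\Big(-c_1\frac KN\sum_{T\in\mathcal T}w_T\min\Big\{R,\frac{Na_T}{a(\mathcal T)}\Big\}\Big).$$

*Proof.* (i) Only the bound on the expectation needs an argument. Condition on the sample as a set, which fixes $\tau$. If $\tau=0$, then $\#\mathcal M=K$. Otherwise, the index $j$ of a sampled element $T$ is uniform on $\{1,\dots,m\}$, and $a_T>t_j$ requires $j<a_T/\tau$. The expected number of additional marks is thus at most $S/(m\tau)=K$.

(ii) Fix $T$. Let $W_T$ be the sum of $w_{T'}$ over the sampled elements $T'\ne T$, and put
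$$j_T:=K\min\{R,Na_T/(144\,a(\mathcal T))\}.$$
We claim that

$$\mathbb P(T\in\mathcal M,\ W_T\le1\mid T=T^j)\ge\tfrac14\qquad\text{for }j\le\max\{K,j_T\}.\tag{4.3}$$

Under this conditioning, every other element is sampled with probability $(m-1)/(N-1)\le m/N\le1/n$. By Markov's inequality, each of the events
$$W_T>1\qquad\text{and}\qquad S-a_T>4m\,a(\mathcal T)/N$$
has probability at most $1/4$. This proves (4.3) for $j\le K$.

Let $K<j\le j_T$. Then $a_T>0$ and $\tau>0$. Outside the second event,
$$t_j\le\frac{9jS}{mK}\le\frac{9a_T}K+\frac{36\,j\,a(\mathcal T)}{NK}\le\frac{a_T}2,$$
so $a_T-t_j\ge t_j>\tau/4$.

It remains to check (4.2) at the other indices. Condition also on the sample as a set. Another sampled element $T'$ satisfies $|a_{T'}-t_i|\le\tau/4$ for at most one index $i$, and only if $a_{T'}\ge8K\tau=8S/m$. At most $m/8$ sampled elements are this large, and each has a uniformly distributed index among $m-1$ possibilities. So (4.2) fails at another index with probability at most $m/(8(m-1))\le1/4$. The three exceptional events have total probability at most $3/4$, which proves (4.3).

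At least $j_T/2$ indices are covered by (4.3). Therefore
$$\mathbb P(T\in\mathcal M,\ W_T\le1)\ge j_T/(8N).$$
On this event, $X:=\sum_{T'\in\mathcal M}w_{T'}\le2$. Consequently,
$$1-e^{-X}\ge Xe^{-X}\ge e^{-2}\sum_Tw_T\,\mathbf 1\{T\in\mathcal M,\ W_T\le1\}.$$
Taking expectations and using $1-t\le e^{-t}$ gives (ii) with $c_1=e^{-2}/1152$. ∎

### 4.4. Proof of Theorem 2.2

Let $\mathcal F_k$ be generated by the random orders used before step $k$. Thus $\mathcal T_k$ is $\mathcal F_k$-measurable. An index $k$ on $\boldsymbol x,L,R,n,K,m$ refers to step $k$. For the finitely many initial steps with $N_k<N_*$, set $K_k=m_k=N_k$ and $R_k=n_k=1$. Since $N_{k+1}\ge N_k+K_k$, we have $N_k\to\infty$.

We first show that the precision chosen by the network eventually suffices.

**Lemma 4.6.** *Almost surely, $\|\boldsymbol x_\ell\|_\infty\le2^{n_\ell}$ for all sufficiently large $\ell$.*

*Proof.* The Galerkin solutions are uniformly bounded in $H^1(D)$. By an inverse estimate and Taylor expansion at a vertex, their monomial coefficients on $T$ are $O(h_T^{-p-d/2})$. Hence

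$$\|\boldsymbol x_\ell\|_\infty\le2^{C(1+\max_{T\in\mathcal T_\ell}\operatorname{lev}(T))}.\tag{4.4}$$

Let $\Phi_\ell:=\sum_{T\in\mathcal T_\ell}2^{\operatorname{lev}(T)}$, and process the marked elements one at a time. By (R2), the elements of level $j$ created for a marked element $T$ satisfy $j\le\operatorname{lev}(T)+1$ and lie in a ball of radius $O(2^{-j/d})$. They have disjoint interiors and volume $\simeq2^{-j}$, so there are $O(1)$ of them for each $j$. Therefore
$$\Phi_{\ell+1}\le\Phi_\ell+C\sum_{T\in\mathcal M_\ell}2^{\operatorname{lev}(T)}.$$
Lemma 4.5(i) gives $\mathbb E(\Phi_{\ell+1}\mid\mathcal F_\ell)\le(1+Cm_\ell/N_\ell)\Phi_\ell$. Thus $\Phi_\ell\exp(-C\sum_{k<\ell}m_k/N_k)$ is a non-negative supermartingale, and so it is almost surely bounded.

From $N_{k+1}\ge N_k+K_k\ge2^{K_k/N_k}N_k$ we obtain
$$\sum_{k<\ell}\frac{m_k}{N_k}\le R_\ell\sum_{k<\ell}\frac{K_k}{N_k}\le R_\ell L_\ell.$$
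Almost surely, the maximal level is therefore at most $\log_2\Phi_\ell=O(R_\ell L_\ell)=o(n_\ell)$. Now apply (4.4). ∎

A single step may miss all important elements, so we group the steps into phases. Put $Q_\ell:=N_0+\sum_{k<\ell}\#\mathcal M_k$. By (R1),
$$Q_\ell\le N_\ell\le C_{\rm cl}Q_\ell.$$
For $\gamma>1$, define bounded stopping times and phases by
$$\ell_i:=\min\{\ell:Q_\ell\ge\gamma^i\},\qquad I_i:=\{k:\ell_i\le k<\ell_{i+1}\}.$$
Set $q:=1/(4C_{\rm mon}^2)$ and $C_1:=4C_{\rm stab}\theta_*^{-1/2}$.

**Lemma 4.7.** *Let $0<\|u\|_s<\infty$ and $\gamma>1$. There is a deterministic $\Lambda>0$, depending only on $\gamma$, $s$, $p$, $\mathcal T_0$ and $\mathcal L$, such that, almost surely, every phase $I_i$ with sufficiently large $i$ contains a step $k$ with*

$$\rho_k\le\max\big\{q\rho_{\ell_i},\ \Lambda^s\|u\|_s\gamma^{-is},\ C_1\|U_k-U_{\ell_i}\|\big\}.\tag{4.5}$$

*Proof.* For $k\in I_i$ we have $\gamma^i\le N_k\le C_{\rm cl}\gamma^{i+1}$. Hence $R_k\simeq(\log i)^3$ and $n_k\simeq i(\log i)^4$. Put $\lambda:=(\log i)^2$. In Steps 1–4, $i$ is assumed to exceed a sufficiently large deterministic number, which may depend on $\Lambda$.

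*Step 1 (phases are long).* Since $m\le N/n=o(N/\log N)$, we have $\#\mathcal M_k\le\gamma^i/i$ for all $k<\ell_{i+1}$. In particular $Q_{\ell_i}\le\gamma^i(1+1/i)$, and so
$$\sum_{k\in I_i}\#\mathcal M_k\ge(\gamma-1)\gamma^i/2.$$
Let $\mu:=i\gamma^{-i}$. The inequality $e^t\le1+2t$ on $[0,1]$ and Lemma 4.5(i) give $\mathbb E(e^{\mu\#\mathcal M_k}\mid\mathcal F_k)\le e^{4\mu K_k}$ on the $\mathcal F_k$-measurable event $\{k\in I_i\}$. Successive conditioning yields
$$\mathbb E\exp\Big(\mu\sum_{k\in I_i}(\#\mathcal M_k-4K_k)\Big)\le1.$$
By Markov's inequality, $\sum_{k\in I_i}K_k\le(\gamma-1)\gamma^i/16$ has probability at most $e^{-(\gamma-1)i/4}$. Outside this event,

$$\sum_{k\in I_i}\frac{K_k}{N_k}\ge\kappa:=\frac{\gamma-1}{16\,C_{\rm cl}\gamma}.\tag{4.6}$$

*Step 2 (elements far above the mean).* Call $k\in I_i$ *active* if $\|\boldsymbol x_k\|_\infty\le2^{n_k}$ and (4.5) fails. This is an $\mathcal F_k$-measurable event. Consider an active step, and write $V:=U_{\ell_i}$. Note that $0<\rho_k\le C_{\rm mon}\rho_{\ell_i}$.

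Because (4.5) fails, the set $\mathcal B\subseteq\mathcal T_k$ from (E4) satisfies $\#\mathcal B\le C_sN_k/\Lambda$. Define
$$\mathcal B':=\Big\{T\in\mathcal B:\ \rho_T^2\ge\frac{\theta_*\rho_k^2}{2\,\#\mathcal B}\ \text{ and }\ \rho_{\mathcal T_k}(T,V)\ge\frac{\rho_T}2\Big\}.$$
The elements of $\mathcal B$ that violate the first condition contribute at most $\theta_*\rho_k^2/2$ to $\rho_{\mathcal T_k}(\mathcal B)^2$. Let $\mathcal U$ be the set of those that violate the second. By (E1) and the failure of (4.5),
$$\rho_{\mathcal T_k}(\mathcal U)\le\tfrac12\rho_{\mathcal T_k}(\mathcal U)+\tfrac14\theta_*^{1/2}\rho_k,$$
so they contribute at most $\theta_*\rho_k^2/4$. Hence $\rho_{\mathcal T_k}(\mathcal B')^2\ge\theta_*\rho_k^2/4$.

Since $n_k/i\to\infty$ and $\rho_k>\Lambda^s\|u\|_s\gamma^{-is}$, the ratio $N_k4^{-n_k}/\rho_k^2$ tends to zero uniformly over active steps. Also, $\rho_T^2\ge\theta_*\rho_k^2/(2N_k)$ on $\mathcal B'$. Lemma 4.3 and (2.4) therefore give $a(\mathcal T_k)\le2C_{\rm eq}\rho_k^2$, and $a_T\ge\rho_T^2/(2C_{\rm eq})$ on $\mathcal B'$. With $c_2:=\theta_*/(8C_{\rm eq}^2C_s)$, we obtain

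$$\frac{N_ka_T}{a(\mathcal T_k)}\ge\frac{N_k\rho_T^2}{4C_{\rm eq}^2\rho_k^2}\ge c_2\Lambda\qquad\text{for }T\in\mathcal B'.\tag{4.7}$$

*Step 3 (progress in an active step).* Let $w_T:=\min\{1,\lambda\rho_T^2/\rho_{\ell_i}^2\}$ on $\mathcal B'$, and $w_T:=0$ elsewhere. Then $\sum_Tw_T\le C_{\rm mon}^2\lambda\le n_k/4$. With $c_3:=c_2\theta_*q^2/4$, we claim
$$\sum_Tw_T\min\Big\{R_k,\frac{N_ka_T}{a(\mathcal T_k)}\Big\}\ge c_3\Lambda\lambda.$$

If all $w_T<1$, then $\sum_Tw_T\ge\lambda\theta_*q^2/4$, because $\rho_k>q\rho_{\ell_i}$. The claim follows from (4.7) and $R_k\ge c_2\Lambda$.

If some $w_T=1$, then $\rho_T^2\ge\rho_k^2/(C_{\rm mon}^2\lambda)$. The middle term of (4.7) is then $\gtrsim N_k/\lambda$ and exceeds $R_k$. This element alone contributes $R_k$, and $R_k\ge c_3\Lambda\lambda$ since $R_k/\lambda\to\infty$. This proves the claim.

Let $X_k:=\sum_{T\in\mathcal M_k}w_T$. Lemma 4.5(ii) and successive conditioning give
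$$\mathbb E\exp\Big(\sum_{k\in I_i\text{ active}}\Big(c_1c_3\Lambda\lambda\frac{K_k}{N_k}-X_k\Big)\Big)\le1.$$

*Step 4 (the total progress is bounded).* The function $V$ belongs to $\mathcal S^p(\mathcal T_k)$ for all $k\in I_i$. We can therefore telescope (E2), as in [12, Lemma 3.2]. By the second condition in the definition of $\mathcal B'$,
$$\sum_{k\in I_i\text{ active}}X_k\le\frac{4\lambda}{\rho_{\ell_i}^2}\sum_{k\in I_i}\rho_{\mathcal T_k}(\mathcal M_k,V)^2\le\frac{4\lambda}{c_{\rm red}}$$
whenever the phase contains an active step.

Choose $\Lambda:=(1+4/c_{\rm red})/(c_1c_3\kappa)$. If (4.6) holds and all steps of $I_i$ are active, the exponent at the end of Step 3 is at least $\lambda$. By Markov's inequality, this has probability at most $e^{-\lambda}$.

*Step 5 (conclusion).* The series $\sum_i\big(e^{-(\gamma-1)i/4}+e^{-(\log i)^2}\big)$ converges. By the Borel–Cantelli lemma, almost surely every sufficiently late phase contains a step that is not active. By Lemma 4.6, such a step eventually satisfies (4.5). ∎

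*Proof of Theorem 2.2.* Take the network of Proposition 4.4. If $\|u\|_s=0$, all $\rho_\ell$ vanish by (E3). Assume therefore that $\|u\|_s>0$.

Choose first $J\in\mathbb N$ and then $\gamma>1$ such that
$$C_{\rm mon}C_1C_{\rm G}(C_{\rm qo}J^{-\delta})^{1/2}\le\tfrac14,\qquad\gamma^{sJ}=2.$$
We work on the almost sure event of Lemma 4.7 and take $i$ large. By (E5), some $j\in\{i,\dots,i+J-1\}$ satisfies
$$\|U_{\ell_{j+1}}-U_{\ell_j}\|^2\le C_{\rm qo}J^{-\delta}\rho_{\ell_i}^2.$$
Let $k\in I_j$ be the step provided by Lemma 4.7. By (E3), we have $\rho_{\ell_j}\le C_{\rm mon}\rho_{\ell_i}$ and $\|U_k-U_{\ell_j}\|\le C_{\rm G}\|U_{\ell_{j+1}}-U_{\ell_j}\|$. Hence
$$\rho_{\ell_{i+J}}\le C_{\rm mon}\rho_k\le\max\big\{\tfrac14\rho_{\ell_i},\ C_{\rm mon}\Lambda^s\|u\|_s\gamma^{-is}\big\}.$$
For $e_i:=\gamma^{is}\rho_{\ell_i}$, this reads
$$e_{i+J}\le\max\{e_i/2,\ 2C_{\rm mon}\Lambda^s\|u\|_s\}.$$
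Thus $\limsup_ie_i\le2C_{\rm mon}\Lambda^s\|u\|_s$. Every $\ell\in I_i$ satisfies $N_\ell^s\rho_\ell\le(C_{\rm cl}\gamma)^sC_{\rm mon}e_i$, which proves (2.2).

If $\mathcal T_\varepsilon=\mathcal T_\ell$ with $\ell\ge1$, then $\rho_{\ell-1}>\varepsilon$ and $N_\ell\le C_{\rm cl}Q_\ell\le2C_{\rm cl}N_{\ell-1}$. Since $\sup_kN_k^s\rho_k<\infty$ almost surely, (2.3) follows.

Finally, maximality of $K_k$ gives $N_k\le2c_0n_kR_kK_k\le2c_0n_\ell R_\ell(N_{k+1}-N_k)$ for $k<\ell$. Therefore

$$\sum_{k\le\ell}N_k=O(n_\ell R_\ell N_\ell)=O\big(N_\ell\log N_\ell\,(\log\log N_\ell)^7\big).\tag{4.8}$$

The network evaluation in step $k$ costs $O(N_k)$ operations, which completes the proof. ∎

### 4.5. Proof of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3(a).* The control flow in Lemma 4.3 depends only on $n$. Unroll the subroutine and append $gn$ multiplications by $4$. This represents $a_n$ as a composition of $O(n)$ DNNs from a fixed finite list. A basic RNN of size $O(n)$ thus computes all $a_T:=a_n(x_T)$ and their sum $\bar a:=a(\mathcal T)$.

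Let $\sigma:=(\theta'-\theta)/2$, and define
$$\Psi(t):=\sum_T\phi(a_T-t),\qquad t_j:=2^{-j}\bar a\quad\text{for }0\le j\le n+\lceil\log_2(1/\sigma)\rceil.$$
A stack of $O(n)$ copies of one basic RNN of fixed size computes
$$t^*:=\max_j\min\big\{t_j,\ (\Psi(t_j)-\theta\bar a)/\sigma\big\}.$$
Copy $j$ receives $\bar a$, $t_j$ and the current maximum by hand-over, accumulates $\Psi(t_j)$, and hands over the updated values. The final output is
$$y_T:=\min\{a_T-t^*,\ \bar a-\varepsilon_{\rm tol}^2\}.$$

If $\bar a\le\varepsilon_{\rm tol}^2$, nothing is marked. Otherwise $\bar a>0$ and $\mathcal M=\{T:a_T>t^*\}$. Let $a(\mathcal B)\ge\theta'\bar a$. Since $1\le\#\mathcal B\le2^n$, some $j$ satisfies
$$\frac{\sigma\bar a}{2\,\#\mathcal B}<t_j\le\frac{\sigma\bar a}{\#\mathcal B}.$$
For this $j$, we have $\Psi(t_j)\ge\theta'\bar a-\sigma\bar a=\theta\bar a+\sigma\bar a$. Hence $t^*\ge t_j>0$ and $\#\mathcal M\le\bar a/t^*\le2\,\#\mathcal B/\sigma$.

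An index $j$ that attains the maximum satisfies $t^*\le t_j$ and $\Psi(t_j)>\theta\bar a$. Thus $a(\mathcal M)\ge\Psi(t^*)\ge\Psi(t_j)>\theta\bar a$. This proves (2.5). ∎

*Proof of Theorem 2.3(b).* We combine the usual count of linear regions (cf. [18]) with a covering by spherical caps. Let $N=\#\mathcal T_0$, and let $W$ be the size of the network.

For $t\in\mathbb R^N$, put $f(z)=t_Tz_1^p$ for $z\in T$. The network input is affine in $t$, and $\sum_T\eta_T^2$ is a quadratic form in $t$. This form is positive definite, because $\Delta U_{\mathcal T_0}$ cannot cancel a term of degree $p$. After a linear change of variables, it equals $|t|^2$. The same reasoning applies to $\sum_T\rho_T^2$.

The network evaluates $\phi$ at most $WN$ times. For each sign pattern of the arguments, the corresponding inputs $t$ form a convex set on which all outputs are affine. Hence $\{t:\mathcal M\ne\emptyset\}$ is a union of at most $N2^{WN}$ convex sets, one for each pattern and each output.

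These sets cover the sphere $|t|^2=1+\varepsilon$. Each of them avoids the ball $|t|^2\le1-\varepsilon$ and is separated from it by a hyperplane. It therefore meets the sphere within a cap of half-angle $\alpha<\pi/2$, where $\sin^2\alpha=2\varepsilon/(1+\varepsilon)\le2\varepsilon$.

On the unit sphere, such a cap has area
$$(\sin\alpha)^{N-1}\int_{\{v\in\mathbb R^{N-1}:|v|<1\}}(1-|v|^2\sin^2\alpha)^{-1/2}\,dv.$$
The integral is at most the area of a hemisphere. The covering thus requires $N2^{WN}(2\varepsilon)^{(N-1)/2}\ge1$, that is,
$$W\ge\frac{N-1}{2N}\log_2\frac1{2\varepsilon}-\frac{\log_2N}N\ge\frac14\log_2\frac1{2\varepsilon}-1.\qquad∎$$

*Proof of Corollary 2.4.* By (R2), all levels in $\mathcal T_\ell$ are at most $\ell$. By (4.4), the hypotheses of Theorem 2.3(a) therefore hold as long as $\ell+1\le c_4n$, for some $c_4>0$.

Consider such a step at which the loop does not stop. The total error in the $a_T$ is at most $2^{-n}\le\zeta\varepsilon_{\rm tol}^2<\zeta\bar a$, where $\zeta$ is as small as we wish if $C$ is large. By (2.4), the set $\mathcal B$ from (E4) satisfies
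$$a(\mathcal B)\ge\big(\theta_*(1-\zeta)C_{\rm eq}^{-2}-\zeta\big)\bar a\ge\theta'\bar a.$$
So (2.5) gives $\#\mathcal M_\ell\lesssim\rho_\ell^{-1/s}$ and $\rho_{\mathcal T_\ell}(\mathcal M_\ell)^2\ge(\theta-\zeta)\bar a/C_{\rm eq}\gtrsim\rho_\ell^2$.

The second bound is Dörfler's criterion. With (E1)–(E3) and (E5), it implies linear convergence, $\rho_{k+j}\lesssim q_0^j\rho_k$ for some $q_0<1$ [8, Lemmas 5 and 6]. Since $\rho_\ell\gtrsim\varepsilon_{\rm tol}$ until the loop stops, it stops at a step $\ell\lesssim1+|\log\varepsilon_{\rm tol}|$. For large $C$, this step lies in the admissible range.

At that step, $\rho_\ell^2\le C_{\rm eq}(\varepsilon_{\rm tol}^2+2^{-n})\lesssim\varepsilon_{\rm tol}^2$. If $\ell\ge1$, then (R1) and linear convergence give
$$N_\ell-N_0\lesssim\sum_{k<\ell}\rho_k^{-1/s}\lesssim\rho_{\ell-1}^{-1/s}\lesssim\varepsilon_{\rm tol}^{-1/s}.\qquad∎$$
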